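# The Price of Laziness in Restless Bandits: Throughput versus Session Length in Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lazy restless bandit, hidden two-state arms evolve in every slot, but the played arm can be changed only once every $K$ slots. This work studies how the optimal long-run reward per slot, $g_K$, depends on $K$. We prove that $g_K\ge g_1/K$ for any number of heterogeneous arms, with noisy feedback and correlations of either sign. More generally, the worst-case value of $g_L/g_K$ is exactly $K/L$ whenever $L\ge 2K$.

We then show that more frequent decisions can be strictly worse. The inequality $g_K\ge g_L$ holds for all bandits if and only if $K$ divides $L$, and two positively correlated arms refute it in every other case. Even with identical positively correlated arms, sessions of $K+1$ slots can outperform sessions of $K$ slots, for every $K\ge2$.

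## I. INTRODUCTION

### A. Motivation

A source that reaches its destination through one of several relays learns about a link only by using it. A change of relay requires signaling, so the choice is held fixed for a session of several slots. The links keep fading in the meantime.

The designer of such a system must choose the session length. How much throughput can a longer session cost? And, if signaling is free, is a shorter session always at least as good?

### B. Lazy restless bandits

Kaza, Meshram, Mehta and Merchant [1] introduced lazy restless bandits to model this setting. Each link is an arm with a hidden good or bad state. There are $K$ state transitions per session, and feedback arrives when the session ends. Their analysis concerns threshold policies and the Whittle index for a given $K$. Here we fix the channels and vary $K$.

### C. Comparing session lengths

Optimal policies for heterogeneous hidden arms are not known explicitly. We therefore compare two schedulers by making one imitate the other.

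The obvious imitations fail. A lazy scheduler cannot copy every $K$-th decision of a fast scheduler, because those decisions depend on signals that it never sees. Nor can it simply run the fast policy in slow motion. The fast policy may leave a good arm and return to it later, and by the slow-motion return the good state may be gone.

## II. Literature Overview and Contributions

Restless bandits were introduced by Whittle [2]. For two-state channels observed when played, indexability was proved in [3]. Guha, Munagala and Shi [4] gave a 2-approximation for such channels under positive correlation. Their policy stays on a good channel until it turns bad, and the uninterrupted runs used below extend that idea. Indexability under noisy feedback is studied in [1], [5], [6]. In these results the decision interval is given.

The closest work on varying the interval is that of Metelli *et al.* [7]. They bound the additive loss from repeating each action $K$ times in a discounted Markov decision process, with explicit bounds under Lipschitz assumptions. Noba *et al.* [8] consider rested bandits with random decision times and show that the index converges monotonically as decisions become frequent. Regret under restricted decision epochs is studied in [9], [10]. We know of no earlier sharp comparison of optimal restless-bandit values across session lengths.

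Our examples with identical arms use the stay-or-discard tests of quickest search [11]. The connection between the efficiency of such tests and the overshoot of a random walk is classical [12], [13].

### A. Contributions

1. We prove $g_L\ge (K/L)g_K$ for $L\ge2K$, with no condition on the number of arms, their mixing rates, or the signs of their correlations (Theorem 1).
2. We show that this constant is best possible (Theorem 2). In particular, the worst-case price of deciding only every $K$ slots is exactly a factor $K$.
3. We show that divisibility is the only ordering of session lengths valid for all bandits (Theorem 3).
4. We show that monotonicity can fail at any step $K\to K+1$, $K\ge2$, even for identical positively correlated arms (Theorem 4).

Section III gives the model, Section IV the lower bound, and Section V its sharpness. Section VI gives the examples in which longer sessions are better, and Section VII concludes. Every result that is sketched in the text is proved in full in the Appendix.

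## III. Model Description and Preliminaries

There are $M$ independent arms. The state $Y_m(t)\in\{0,1\}$ of arm $m$ is a stationary Markov chain that makes one transition per slot, whether or not the arm is played. State $1$ is good. All parameters may differ between arms, and we omit $m$ when discussing one arm. We assume $0<p_{0,1},p_{1,0}<1$ and write
$$\lambda=1-p_{0,1}-p_{1,0},\qquad q=\frac{p_{0,1}}{1-\lambda}.$$
Thus $q$ is the stationary probability of the good state. An arm is *positively correlated* if $\lambda\ge0$, and *negatively correlated* otherwise.

Playing an arm for one slot in state $i$ yields an unobserved reward $R_i$ and a binary signal $Z$. The signal is an ACK ($Z=1$) with probability $\rho_i$ and a NACK otherwise. Signals are independent given the states. We assume $0\le R_0\le R_1$ and $0\le\rho_0<\rho_1\le1$.

A *$K$-lazy policy* plays one arm throughout each session of $K$ consecutive slots and receives the $K$ signals when the session ends. It may randomize. Let $V_K(S)$ be the largest expected reward of such a policy in $S$ sessions.

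**Remark 1.** In [1], rewards and ACK probabilities are specified per session, their dependence on $K$ is left unspecified, and the belief update of a played arm uses one transition. A comparison across $K$ needs a common physical channel, so we use the slot-level model and its exact beliefs. We also allow all $K$ signals to be fed back. Our beliefs refer to the good state, whereas those of [1] refer to the bad state.

**Lemma 1.** The optimal long-run reward per slot is
$$g_K=\lim_{S\to\infty}\frac{V_K(S)}{KS}=\sup_{S}\frac{V_K(S)}{KS}.$$
If $K$ divides $L$, then $g_K\ge g_L$.

*Proof.* A policy can discard its history and restart. By stationarity, $V_K(S+S')\ge V_K(S)+V_K(S')$, so Fekete's lemma equates the limit and the supremum. No policy exceeds the limit, and repeating finite-horizon policies approaches it. If $K$ divides $L$, every $L$-lazy policy is $K$-lazy. ∎

Let $x$ be the probability that an arm is good in a slot, given the signals of earlier slots. Put
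$$r(x)=R_0+(R_1-R_0)x,\qquad \rho(x)=\rho_0+(\rho_1-\rho_0)x.$$
Without a signal, the belief in the next slot is $\gamma_2(x)=q+\lambda(x-q)$. After an ACK or a NACK it is, respectively,
$$\gamma_1(x)=\gamma_2\!\left(\frac{x\rho_1}{\rho(x)}\right),\qquad \gamma_0(x)=\gamma_2\!\left(\frac{x(1-\rho_1)}{1-\rho(x)}\right).$$
Beliefs always lie between $p_{0,1}$ and $p_{1,1}$. Under either action,
$$\mathrm E[x_{t+1}-x_t\mid\text{past}]=(1-\lambda)(q-x_t).\tag{1}$$

**Lemma 2.** For a positively correlated arm, $\gamma_0,\gamma_1,\gamma_2$ are nondecreasing and $\gamma_0\le\gamma_2\le\gamma_1$. For a negatively correlated arm, every belief satisfies $r(x)\le2r(q)$.

*Proof.* The two posteriors are nondecreasing in $x$ and lie on either side of $x$, which gives the first claim. If $\lambda<0$, then $x\le p_{0,1}=(1-\lambda)q\le2q$. Since $R_0\ge0$, the second claim follows. ∎

## IV. The Price of Laziness

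We first pass to a more favorable bandit in which good news does not fade.

### A. The frozen bandit

**Definition 1.** The *frozen bandit* with session length $K$ is the belief-state model above with two changes.

1. In a session in which it is not played, a positively correlated arm moves from $x$ to $\max\{x,\gamma_2^K(x)\}$. A belief above $q$ is thus held fixed, and a belief at most $q$ evolves as before.
2. A negatively correlated arm is replaced by an arm that pays the constant $2r(q)$ per slot.

Let $\tilde V_K(S)$ be its optimal reward in $S$ sessions, starting from the stationary beliefs.

**Lemma 3.** $V_K(S)\le\tilde V_K(S)$.

*Sketch of proof:* The value functions of the frozen bandit are nondecreasing in each belief, and both changes are favorable. See Appendix A.

**Definition 2.** In the frozen bandit, a session on a positively correlated arm is an *opening* if it starts at a belief $x\le q$, and a *continuation* otherwise. An *excursion* consists of the sessions of one arm from an opening up to and including the first session that ends at a belief at most $q$. Its length $\tau\ge1$ is the number of these sessions. Each session on a constant arm counts as an opening with $\tau=1$.

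Excursions of different arms may be interleaved. Freezing makes the law of an excursion independent of the interleaving.

**Lemma 4.** Run any policy for $S$ sessions in the frozen bandit.

1. The law of the run is unchanged if each excursion is drawn in full at its opening, as though the arm were played without interruption, and is then disclosed to the policy one session at a time.
2. The full lengths $\tau_i$ of the opened excursions satisfy $\sum_i\tau_i\ge S$ and $\mathrm E\sum_i\tau_i\le S+C$. The constant $C$ depends on neither $S$ nor the policy.

*Sketch of proof:* During an excursion the belief moves only when the arm is played. At most $M$ excursions are unfinished at the end. See Appendix A.

### B. The lower bound

**Theorem 1.** For every bandit and all $L\ge2K$,
$$g_L\ge\frac KL\,g_K .$$
In particular, $g_K\ge g_1/K$ for all $K$.

*Sketch of proof:* The $L$-lazy scheduler simulates an optimal policy of the frozen bandit with session length $K$. At each opening it performs the entire excursion on the real arm, in at most $\lceil\tau/2\rceil$ sessions, and stores the outcome. Good news is thus used before it can fade. At every second continuation it waits for one session, which gives depleted arms enough time to recover. An excursion costs at most $\lceil\tau/2\rceil+(\tau-1)/2\le\tau$ real sessions. See Appendix B.

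**Corollary 1.** For all $K$ and $L$,
$$g_L\ge\frac{K}{L\lceil 2K/L\rceil}\,g_K .$$
In particular, shortening the session never loses more than a factor $3$.

*Proof.* Let $j=\lceil2K/L\rceil$. Lemma 1 and Theorem 1 give $g_L\ge g_{jL}\ge Kg_K/(jL)$. If $L\le K$, then $jL<2K+L\le3K$. ∎

## V. Many Identical Arms and Sharpness

Fix $\rho_0<\rho_1$. For $n\ge2$, let $\mathcal B(n,M)$ consist of $M$ identical arms with
$$\lambda=1-1/n,\qquad q=n^{-5},\qquad R_0=0,\qquad R_1=1 .$$
Good periods are long but rare. Put $\hat g_K=n^4g_K$. Let $\mathrm P_i$ and $\mathrm E_i$ refer to an i.i.d. signal sequence with ACK probability $\rho_i$.

**Lemma 5.**

1. Let $\sigma$ be a stopping time of the signal sequence with values in $\{K,2K,\dots\}\cup\{\infty\}$ and $\mathrm E_0\sigma<\infty$. Then
$$\liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \hat g_K\ \ge\ \frac{\mathrm P_1(\sigma=\infty)}{\mathrm E_0\sigma}.$$
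2. For an excursion opened at $x_0\le q$, let $\sigma=K\tau$ be its length in slots. Let $z_t=x_t/q$, where $x_t$ is the belief after $t$ of its slots. For all $n$ and $M$,
$$\hat g_K\le\frac1n+\sup_{x_0\le q}\frac{\mathrm E[z_0-z_\sigma]}{\mathrm E\sigma}.$$

*Sketch of proof:* For part 1, try the arms in turn and discard each at time $\sigma$. For part 2, compute the reward of an excursion from (1). See Appendix C.

**Theorem 2.** For $L\ge2K$, the infimum of $g_L/g_K$ over all bandits with nonzero rewards is $K/L$. It is approached by identical positively correlated arms with noiseless feedback.

*Proof.* Take $\rho_0=0$ and $\rho_1=1$. Let $\sigma$ be the end of the first $K$-slot session that contains a NACK. Then $\mathrm P_1(\sigma=\infty)=1$ and $\mathrm E_0\sigma=K$, so the lower limit in part 1 of Lemma 5 is at least $1/K$.

For session length $L$, we have $z_0-z_\sigma\le1$ and $\sigma\ge L$ in part 2. Hence $\hat g_L\le1/n+1/L$, and the infimum is at most $K/L$. Theorem 1 gives the reverse inequality. ∎

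## VI. When Longer Sessions Are Better

In both examples below all arms are positively correlated, so oscillating channels play no role. On each arm $R_i$ is proportional to $\rho_i$, so the reward is a transmission rate times a success probability.

### A. Example 1: Two arms

**Theorem 3.** For every $L$ there is a bandit with two positively correlated arms in which $g_L>g_K$ for every $K$ that does not divide $L$. The advantage is achieved by an $L$-lazy policy that uses one feedback bit per session.

Consequently, $g_K\ge g_L$ holds for all bandits if and only if $K$ divides $L$.

*Sketch of proof:* Let $B=3\cdot2^{L-1}$, let $n$ be large, and use the following arms.

| Arm | Dynamics | $\rho_0$ | $\rho_1$ | $R_0$ | $R_1$ |
|---|---|---|---|---|---|
| 1 | $p_{1,0}=n^{-5},\ p_{0,1}=n^{-1}$ | $1/(4B)$ | $1$ | $1$ | $4B$ |
| 2 | $q=n^{-4},\ \lambda=1-n^{-2}$ | $0$ | $1/2$ | $0$ | $Bn^2$ |

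Arm 2 is worth testing only during the rare outages of arm 1. A test of $j$ slots gains about
$$\psi(j)=B(1-2^{-j})-j,$$
which has its unique integer maximum at $j=L$. A $K$-lazy policy can use only multiples of $K$. See Appendix D.

### B. Example 2: Identical arms

**Theorem 4.** For every $K\ge2$ there is a bandit with identical positively correlated arms and $R_i=\rho_i$ in which $g_{K+1}>g_K$.

*Sketch of proof:* Choose weak feedback for which the log-likelihood ratio is proportional to a walk with steps $K-1$ and $-1$. The efficiency of searching through the arms is governed by how far the walk has fallen below zero when an arm is discarded. Inspected every $K$ slots, the walk is confined to the coarse lattice $K\mathbb Z$. Inspected every $K+1$ slots, it is not, and this outweighs the later inspection. See Appendix E.

## VII. Conclusion

Deciding once every $K$ slots costs at most a factor $K$ in a two-state hidden restless bandit, and no smaller factor is valid. A shorter session is guaranteed to be at least as good as a longer one exactly when it divides the longer one.

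Some questions remain. For $K<L<2K$, our arguments place the worst-case value of $g_L/g_K$ only between $K/(2L)$ and $K/L$. The relative gains in Section VI are small, and we do not know the largest possible gain below the factor $3$ of Corollary 1. Both examples use noisy feedback, so monotonicity for positively correlated arms with noiseless feedback is still open.

## Appendix

### A. Proofs of Lemmas 3 and 4

*Lemma 3.* We use a standard monotonicity argument, as in [14]. For a positively correlated arm and a nondecreasing function $f$, Lemma 2 shows that
$$x\mapsto r(x)+\rho(x)f(\gamma_1(x))+(1-\rho(x))f(\gamma_0(x))$$
is nondecreasing. A played session applies this operation $K$ times. The passive map $\max\{x,\gamma_2^K(x)\}$ is also nondecreasing. By induction on the horizon, the value functions of the frozen bandit are nondecreasing in each belief.

Now compare the two Bellman recursions at the same beliefs of the positively correlated arms. A played positively correlated arm behaves identically in both. Unplayed ones have at least as large a next belief in the frozen bandit. By Lemma 2, each constant arm pays at least as much as the arm it replaces. A second induction gives $V_K(S)\le\tilde V_K(S)$. ∎

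*Lemma 4.* Between two sessions of one excursion the belief exceeds $q$ and so does not move. Given the policy's own randomness, both constructions therefore assign the same probability to each finite history. That probability is the product, over the disclosed signals, of $\rho(x)$ or $1-\rho(x)$ at the current belief $x$. This proves part 1.

For part 2, consider a positively correlated arm. The posterior after a NACK at belief $q$ is strictly below $q$. Hence there is $\zeta>0$ such that $\gamma_0(x)\le q$ for all $x\le q+\zeta$. Also $\gamma_0(x)-q\le\lambda(x-q)$. So a fixed number of consecutive NACKs takes every belief to at most $q$, and further NACKs keep it there.

Each slot gives a NACK with conditional probability at least $1-\rho(p_{1,1})>0$. The expected remaining length of an excursion is therefore bounded uniformly in the belief. Finally, $\sum_i\tau_i-S$ is the total remaining length of at most $M$ unfinished excursions. ∎

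### B. Proof of Theorem 1

Fix an optimal $S$-session policy for the frozen bandit with session length $K$. We call its run *virtual*, and construct a *real* $L$-lazy policy for the original bandit.

*1) The real policy.* Process the virtual sessions in order.

- At an opening of a positively correlated arm, play that arm and generate the whole virtual excursion from the real signals, as in step 2. Stop at the end of the real session in which the excursion finishes. This takes $\lceil K\tau/L\rceil$ real sessions. Retain the first $K\tau$ signals and discard the rest. Disclose the first virtual session of the excursion.
- At an opening of a constant arm, play the corresponding real arm for one session and discard its signals.
- At a continuation, disclose the next stored session of that excursion. At every second continuation, counted over all arms together, also spend one real session on an arbitrary arm and discard its signals.

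Let $y$ denote the probability that a real arm is good, given the retained signals and the policy's coins so far. This information determines both the arm that is played and whether its next signal is retained. Hence $y$ is updated by $\gamma_Z$ after a retained signal $Z$ of that arm, and by $\gamma_2$ in every other slot. For negatively correlated arms, $y=q$ throughout.

*2) Generating an excursion.* Suppose that the real and virtual beliefs satisfy $y\ge x$. If the real signal $Z$ is $0$, set the virtual signal $Z'$ to $0$. If $Z=1$, set $Z'=1$ with probability $\rho(x)/\rho(y)$, and $Z'=0$ otherwise.

Given the past, $Z'=1$ with probability exactly $\rho(x)$. Since $Z'\le Z$, Lemma 2 gives $\gamma_{Z'}(x)\le\gamma_Z(y)$. So if $y\ge x$ at the opening, the excursion has the law required by Lemma 4, and $y\ge x$ holds throughout it.

*3) The inequality $y\ge x$ holds at every opening.* We use induction over the openings. At the first opening of an arm, $y=x=q$.

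Consider two successive openings of a positively correlated arm. Suppose that the earlier excursion has length $\tau$ and ends with beliefs $y_e\ge x_e$, where $x_e\le q$. Suppose that $o$ openings and $c$ continuations lie strictly between the two openings. Of these continuations, $\tau-1$ belong to the earlier excursion. After that excursion, the virtual arm therefore rests for
$$w\le K(o+c-\tau+1)$$
slots.

In the real system, the earlier excursion and each of the $o$ other openings take at least one session. There are also at least $\lfloor c/2\rfloor$ waiting sessions. The number $w'$ of slots between the arm's last retained signal and its next opening thus satisfies
$$w'\ge L\bigl(1+o+\lfloor c/2\rfloor\bigr)-K\tau\ge K(o+c+1)-K\tau\ge w .$$
Here we used $L\ge2K$ and $2(1+\lfloor c/2\rfloor)\ge c+1$. Since $x_e\le q$,
$$y=\gamma_2^{w'}(y_e)\ge\gamma_2^{w'}(x_e)\ge\gamma_2^{w}(x_e)=x .$$

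*4) Reward and time.* By Lemma 4, the virtual run has expected reward $\tilde V_K(S)$. Each virtual slot on a positively correlated arm corresponds to a distinct retained real slot, with conditional expected reward $r(y)\ge r(x)$. Each virtual session on a constant arm corresponds to a real session with expected reward $Lr(q)\ge2Kr(q)$. All other rewards are nonnegative. So the real policy earns at least $\tilde V_K(S)$ in expectation.

The number $N$ of real sessions used satisfies
$$N\le\sum_i\left(\Big\lceil\frac{\tau_i}2\Big\rceil+\frac{\tau_i-1}{2}\right)\le\sum_i\tau_i .$$
Lemma 4 gives $\mathrm E(N-S)^+\le C$. Stop the real policy after $S$ sessions, playing arbitrarily if it finishes earlier. With $R_{\max}$ the largest reward, Lemma 3 yields
$$V_L(S)\ge\tilde V_K(S)-CLR_{\max}\ge V_K(S)-CLR_{\max}.$$
Dividing by $S$ and letting $S\to\infty$ gives $Lg_L\ge Kg_K$. ∎

### C. Proof of Lemma 5

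*Part 1.* Put $H=Kn^2$. Play the arms in order, each for $\sigma\wedge H$ slots, where $\sigma$ is computed from that arm's own signals. The starting time of a run depends only on other arms. So the runs are i.i.d. and start in stationarity.

The $t$-th slot of a run earns $1$ if $\sigma\wedge H\ge t$ and the arm is good in slots $1,\dots,t$. Since $p_{1,1}\ge\lambda$, the expected reward of a run is at least
$$q\,\mathrm P_1(\sigma=\infty)\sum_{t=1}^H\lambda^{t-1}=n^{-4}(1-\lambda^H)\,\mathrm P_1(\sigma=\infty).$$
The arm is good in some slot among the first $H$ with probability at most $Hq$. So the expected length of a run is at most $\mathrm E_0\sigma+H^2q=\mathrm E_0\sigma+K^2/n$.

In $M$ sessions at most $M$ arms are needed, and $g_K\ge V_K(M)/(KM)$ by Lemma 1. The renewal-reward theorem gives
$$\liminf_{M\to\infty}\hat g_K\ge\frac{(1-\lambda^H)\,\mathrm P_1(\sigma=\infty)}{\mathrm E_0\sigma+K^2/n}.$$
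The claim follows because $\lambda^H\to0$ as $n\to\infty$.

*Part 2.* Apply optional stopping to (1). The expected reward of an excursion is
$$\mathrm E\sum_{t=0}^{\sigma-1}x_t=q\,\mathrm E\sigma+n\,\mathrm E[x_0-x_\sigma]=n^{-4}\left(\frac{\mathrm E\sigma}{n}+\mathrm E[z_0-z_\sigma]\right).$$
This is at most $n^{-4}G\,\mathrm E\sigma$, where $G$ denotes the claimed upper bound. Sum over the opened excursions, conditioning at each opening. Lemmas 3 and 4 give $V_K(S)\le n^{-4}GK(S+C)$. Now let $S\to\infty$. ∎

### D. Proof of Theorem 3

Write $\alpha=n^{-5}$ and $\nu=n^{-1}$ for the transition probabilities $p_{1,0}$ and $p_{0,1}$ of arm 1. Let $a_t\in\{1,4B\}$ be the reward that arm 1 would give in slot $t$, and let $\bar a=\mathrm Ea_t$. The symbols $q$, $\lambda$ and $\epsilon=1-\lambda=n^{-2}$ refer to arm 2, whose good-state reward is $B\epsilon/q$.

The increment $\psi(j)-\psi(j-1)=B2^{-j}-1$ is at least $1/2$ for $j\le L$ and at most $-1/4$ for $j>L$. Put $\Psi=\psi(L)-1/4$. Then $\Psi>0$, and $\psi(j)\le\Psi$ for all integers $j\ge0$ with $j\ne L$.

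*1) Upper bound when $K\nmid L$.* Consider any $K$-lazy policy over $T$ slots, where $T$ is a multiple of $K$. Let $\mathcal T$ be the set of slots in which arm 2 is played. Let $x_t$ be the belief of arm 2, and put
$$z_t=x_t/q,\qquad u_t=\min\{z_t,1\},\qquad v_t=z_t-u_t .$$
The conditional expected reward of arm 2 in slot $t$ is $B\epsilon z_t$. By (1), this equals $B\epsilon+B\,\mathrm E[z_t-z_{t+1}\mid\text{past}]$.

We have $v_1=0$ and $v_t\ge0$, and $v_t$ does not increase in slots outside $\mathcal T$. Hence $\sum_{t\in\mathcal T}(v_t-v_{t+1})\le0$. The expected total reward is therefore at most
$$T\bar a+\mathrm E\sum_{t\in\mathcal T}\xi_t,\qquad \xi_t=B\epsilon+B(u_t-u_{t+1})-a_t .\tag{2}$$

We bound this sum on every sample path. Both posteriors of arm 2 are at least half the prior, so $u_{t+1}\ge u_t/2$ for $t\in\mathcal T$. For $t\notin\mathcal T$, we have $0\le u_{t+1}-u_t\le\epsilon$.

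Call a maximal interval of $\{1,\dots,T\}$ on which arm 1 is bad an *outage*. Suppose that an outage has $w$ slots, of which $j$ lie in $\mathcal T$. Across the outage, $u$ falls by at most $1-2^{-j}$. In the other $w-j$ slots it rises by at most $\epsilon(w-j)$ in total. So the outage contributes at most
$$B\epsilon j+B\bigl(1-2^{-j}+\epsilon(w-j)\bigr)-j=\psi(j)+B\epsilon w$$
to the sum in (2). Each slot of $\mathcal T$ outside the outages contributes $\xi_t\le B\epsilon+B-4B\le-2B$.

If $K$ divides $j$, then $j\ne L$ and $\psi(j)\le\Psi$. Otherwise some session on arm 2 crosses a boundary of the outage, so $\mathcal T$ contains a slot adjacent to the outage. That slot is adjacent to at most two outages, and we assign $-B$ of its contribution to each. This cancels $\psi(j)\le B$.

After this assignment, each outage contributes at most $\Psi+B\epsilon w$ and all other contributions are nonpositive. The expected number of outages is at most $1+\alpha T$, and their expected total length is at most $\alpha T/\nu$. Hence, for all $K\nmid L$,
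$$g_K\le\bar a+\alpha\left(\psi(L)-\tfrac14+B/n\right).\tag{3}$$

*2) Lower bound for $L$.* Call a session *successful* if it contains at least one ACK. The following policy uses only this bit.

Put $F=Ln^4$ and $H=Ln^3$, and divide time into frames of $F+L+H$ slots. Start each frame on arm 1. The first unsuccessful session within the first $F$ slots, if there is one, triggers a test, which is one session on arm 2. If the test is successful, stay on arm 2 for $H$ more slots. Spend the rest of the frame on arm 1.

The trigger depends only on the signals of arm 1 in the current frame. Conditional on the trigger time, arm 2 is therefore stationary. Arm 1 is bad in the last slot before the test, because its $\rho_1$ is $1$. Relative to always playing arm 1, a test has three effects.

- The expected reward forgone during the test is at most $L+4BL^2\nu$.
- With probability at least $q\lambda^L(1-2^{-L})$, arm 2 is good throughout the test and in the next slot, and the test is successful. The next $H$ slots then earn at least $(B\epsilon/q)\sum_{k=0}^{H-1}\lambda^k=(B/q)(1-\lambda^H)$ in expectation.
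- The test is successful with probability at most $Lq$. So the expected reward forgone after it is at most $4BHLq$.

As $n\to\infty$, we have $\nu\to0$, $\lambda^L\to1$, $\lambda^H\to0$ and $Hq\to0$. The expected gain per test is thus at least $\psi(L)-o(1)$.

It remains to bound the probability of a test. Since $\alpha F\to0$, with probability $(1-o(1))\alpha F$ arm 1 starts the frame good and turns bad within the first $F-nL$ slots. It then stays bad for $(\lceil\sqrt n\rceil+1)L$ slots with probability $1-o(1)$. This stretch contains $\lceil\sqrt n\rceil$ whole sessions, each unsuccessful independently with probability $(1-1/(4B))^L$. A test therefore occurs with probability at least $(1-o(1))\alpha F$.

A frame has $(1+o(1))F$ slots, so
$$g_L\ge\bar a+\alpha\bigl(\psi(L)-o(1)\bigr).\tag{4}$$
For $n$ large enough, depending only on $L$, the bound (4) exceeds the bound (3). The last statement of the theorem now follows from Lemma 1. ∎

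### E. Proof of Theorem 4

For $d>0$, set
$$\rho_0=\frac{e^d-1}{e^{Kd}-1},\qquad\rho_1=e^{(K-1)d}\rho_0 .$$
Then $1-\rho_1=e^{-d}(1-\rho_0)$. The likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ after $t$ signals is $e^{dW_t}$, where
$$W_t=\sum_{i=1}^t(KZ_i-1).$$
Under $\mathrm P_0$ this walk has drift $-\delta$, where $\delta=1-K\rho_0>0$. As $d\to0$, we have $\rho_0\to1/K$ and $\delta\to0$.

Put $\kappa=(1-e^{-Kd})/K$. We show that, for small $d$, the number $\kappa\delta$ separates $\hat g_K$ from $\hat g_{K+1}$ in the limit of the bandits $\mathcal B(n,M)$.

*1) Upper bound for $K$.* The concave function $1-e^{dw}$ meets the line $-\kappa w$ at $w=0$ and $w=-K$. Hence
$$1-e^{dw}\le-\kappa w\qquad\text{for all }w\in K\mathbb Z .\tag{5}$$

Consider an excursion as in part 2 of Lemma 5. Its length $\sigma$ is a stopping time of the signals and a multiple of $K$, so $W_\sigma\in K\mathbb Z$. Fix an integer $T$. By (5) and optional stopping at $\sigma\wedge T$,
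$$\mathrm E_0\bigl[1-e^{dW_\sigma};\,\sigma\le T\bigr]\le\kappa\,\mathrm E_0[-W_\sigma;\,\sigma\le T]\le\kappa\delta\,\mathrm E_0[\sigma\wedge T]+\kappa\,\mathrm E_0W_T^+ .\tag{6}$$

With $\ell=e^{d(KZ_{t+1}-1)}$, the belief update reads
$$z_{t+1}=\frac1n+\Bigl(1-\frac1n\Bigr)\frac{\ell z_t}{1+qz_t(\ell-1)} .$$
As $n\to\infty$, it follows that $z_t-z_0e^{dW_t}\to0$, uniformly over $t\le T$, $z_0\le1$ and all signal strings.

An arm started at $x_0\le q$ is good in any given slot with probability at most $q$. So the law of its first $T$ signals is within total variation distance $Tq$ of their law under $\mathrm P_0$. On $\{\sigma>T\}$ we use $z_0-z_\sigma\le1$. Uniformly in $x_0\le q$,
$$\mathrm E[z_0-z_\sigma]\le z_0\,\mathrm E_0\bigl[1-e^{dW_\sigma};\,\sigma\le T\bigr]+\mathrm P(\sigma>T)+o(1).$$

The right side of (6) is nonnegative and $z_0\le1$. Also $\mathrm E_0[\sigma\wedge T]\le\mathrm E\sigma+o(1)$ and $\mathrm P(\sigma>T)\le\mathrm E\sigma/T$. Dividing by $\mathrm E\sigma\ge1$ gives
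$$\frac{\mathrm E[z_0-z_\sigma]}{\mathrm E\sigma}\le\kappa\delta+\kappa\,\mathrm E_0W_T^++\frac1T+o(1).$$
By Hoeffding's inequality, $\mathrm E_0W_T^+\to0$ as $T\to\infty$. Letting $n\to\infty$ and then $T\to\infty$ in Lemma 5 yields
$$\limsup_{n\to\infty}\ \sup_M\ \hat g_K\le\kappa\delta .\tag{7}$$

*2) Lower bound for $K+1$.* Now let $\sigma$ be the first positive multiple of $K+1$ at which $W_\sigma\le0$. The negative drift gives $\mathrm E_0\sigma<\infty$. Put $D=-W_\sigma\in\{0,\dots,K+1\}$.

Wald's equation gives $\delta\,\mathrm E_0\sigma=\mathrm E_0D$. Changing measure on each event $\{\sigma=t\}$ gives $\mathrm P_1(\sigma<\infty)=\mathrm E_0e^{-dD}$. By Lemma 5,
$$\liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \hat g_{K+1}\ge\delta\,\frac{\mathrm E_0[1-e^{-dD}]}{\mathrm E_0D}.\tag{8}$$
The right side exceeds $\kappa\delta$ exactly when $\mathrm E_0[1-e^{-dD}-\kappa D]>0$. Since $D$ is bounded, Taylor expansion gives
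$$\mathrm E_0[1-e^{-dD}-\kappa D]=\frac{d^2}{2}\,\mathrm E_0[D(K-D)]+O(d^3).\tag{9}$$

*3) The sign in (9).* The test stops after its first session precisely when that session has no ACK ($D=K+1$) or one ACK ($D=1$). Together these cases contribute
$$-(K+1)(1-\rho_0)^{K+1}+(K-1)(K+1)\rho_0(1-\rho_0)^K=-(K+1)(1-\rho_0)^K\delta$$
to $\mathrm E_0[D(K-D)]$. This tends to $0$ as $d\to0$.

If the test stops later, its last session starts from $W\ge1$. Then $0\le D\le K$, so $D(K-D)\ge0$.

One such event consists of a session with three ACKs, then $K-1$ sessions with one ACK each, then a session with none. At the session ends, the walk visits $2K-1,2K-2,\dots,K$ and then $-1$. Here $D(K-D)=K-1\ge1$, and the probability of the event has a positive limit as $d\to0$. Therefore
$$\liminf_{d\to0}\mathrm E_0[D(K-D)]>0 .$$

Fix $d$ small enough that (9) is positive. By (7) and (8), $g_{K+1}>g_K$ in $\mathcal B(n,M)$ for some finite $n$ and $M$. Finally, replace the rewards $(0,1)$ by $(\rho_0,\rho_1)$. This changes the average reward $g$ of every policy to $\rho_0+(\rho_1-\rho_0)g$, which preserves the strict inequality. ∎
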